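# A Few Nodes Stall Burer–Monteiro Gradient Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to solve the Max-Cut semidefinite program is to give each node a random unit vector and run projected gradient ascent. This Burer–Monteiro iteration is fast in practice, and it is the basis of some graph neural networks for combinatorial optimization. However, the known worst-case guarantees for factorized methods need polynomially many iterations even for constant accuracy. In this paper, we prove that projected gradient ascent cannot avoid a polynomial dependence. For every constant step size and every rank $k\ge2$, including $k\ge n$, we construct a cost matrix with absolute row sums at most one and optimum $\Omega(n)$. With probability $0.99$, the objective stays at $o(n)$ for $n^{\Omega(1)}$ iterations. The result also holds when every iteration is perturbed by an inverse-polynomial amount.

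## 1 Introduction

For a symmetric $n\times n$ matrix $A$, the Max-Cut semidefinite program is
$$\mathrm{SDP}(A)=\max\{\langle A,X\rangle : X\succeq0,\ X_{ii}=1\}.$$
It is used for graph partitioning [8], community detection and synchronization [9]. The Burer–Monteiro method [4] writes $X$ as the Gram matrix of unit vectors in $\mathbb R^k$ and optimizes these vectors locally. In projected gradient ascent, each node adds a weighted sum of its neighbors' vectors to its own and normalizes the result. This is a message-passing layer, and Yau et al. [18] derived the OptGNN architecture from it.

The landscape is favorable. If the absolute row sums of $A$ are at most one, every local maximum is within $2n/(k-1)$ of $\mathrm{SDP}(A)$ [14]. The number of iterations is much less understood. For constant accuracy, convex methods need only the work of polylogarithmically many passes over $A$ [1, 12], while the guarantees for factorized methods are polynomial in $n$ (Table 1). This could be a weakness of the analysis. A random start has overlap about $n^{-1/2}$ with any improving direction, and a constant growth rate would amplify that overlap in $O(\log n)$ steps. Does randomly initialized gradient ascent reach constant accuracy in polylogarithmically many steps, at least when the rank is large?

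In this paper, we answer this question negatively at every rank. Our instance consists of a uniformly weighted clique on $n-o(n)$ nodes, which alone would be solved in $O(\log n)$ steps, and $o(n)$ additional nodes. Under gradient ascent, the additional nodes organize themselves into a controller. It repeatedly measures the progress of the clique and cancels it. For polynomially many steps, almost every vector remains close to its random starting point.

**Table 1.** Cost of reaching a constant accuracy on instances of bounded weighted degree. $\Phi$ is the size of the instance.

| Method | Rank | Bound |
|---|---|---|
| Convex first-order methods [1, 12] | not factorized | nearly linear time |
| Riemannian trust region [14] | constant | $O(n)$ iterations |
| Coordinate ascent with second-order steps [7] | constant | $\mathrm{poly}(n)$ iterations |
| Gradient descent on a penalized objective [18] | $\Phi$ | $O(\Phi^4)$ iterations |
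| Projected gradient ascent (**this work**) | every $k\ge2$ | **at least $n^{c}$ iterations** |

## 2 Related Work

Boumal et al. [2] showed that the factorized problem has no spurious local optima for generic costs when $k(k+1)/2>n$. Waldspurger and Waters [17] and O'Carroll et al. [15] constructed spurious optima outside that setting. By the inequality of Mei et al. [14], the error per node at such points vanishes as the rank grows. These examples therefore do not obstruct a fixed accuracy. To our knowledge, no superlogarithmic lower bound from a random start was known once the rank is large enough for the desired accuracy.

Randomly initialized gradient descent avoids strict saddle points asymptotically [11]. In some statistical models, such as phase retrieval, it converges in logarithmically many steps [5].

Our proof uses two ideas from other fields. Time-varying coefficients can stabilize a linear system [3] and can make a reciprocal system transmit in one direction [16]. We use both effects, but here gradient ascent has to generate the time variation itself. Also, unit vectors in a common field evolve by Möbius transformations in continuous time [13]. We use an approximate discrete version of the resulting distance formula.

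**Slow escape from saddle points.** The closest lower bound is due to Du et al. [6], who built a smooth function on which randomly initialized gradient descent takes exponential time. Our result differs in two respects. First, our objective is the Burer–Monteiro objective, and we may choose only the cost matrix. Second, their trajectories come exponentially close to saddle points, so small perturbations [10] remove the slowdown. Our slowdown is caused by feedback and survives inverse-polynomial perturbations.

## 3 Background and Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|A\|_\infty=\max_i\sum_j|A_{ij}|$. Logarithms are natural. A *spin* is a unit vector in $\mathbb R^k$. Let
$$\kappa=1-\frac1k,\qquad F(\sigma,h)=\frac{\sigma+h}{|\sigma+h|},\qquad f(\sigma)=\sum_{i,j}A_{ij}\langle\sigma_i,\sigma_j\rangle .$$

**Definition (Projected Gradient Ascent).** The initial spins $\sigma_i(0)$ are independent and uniform. With step size $\eta$ and perturbations $\xi_i(t)$, the iteration is
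$$\sigma_i(t+1)=F\Big(\sigma_i(t),\ \eta\sum_jA_{ij}\sigma_j(t)+\xi_i(t)\Big).\tag{1}$$
The usual method has $\xi=0$.

**Definition (Groups).** We partition the nodes into groups and take $A$ constant on each block. A group $g$ has size $|g|$, mean spin $m_g$, and second moment $\Sigma_g=|g|^{-1}\sum_{i\in g}\sigma_i\sigma_i^\top$. If $\eta A_{ij}=J_{gg'}/|g'|$ for $i\in g$ and $j\in g'$, all spins in $g$ receive the same *field* $h_g=\sum_{g'}J_{gg'}m_{g'}$. The matrix $A$ is symmetric exactly when
$$|g|J_{gg'}=|g'|J_{g'g}.\tag{2}$$
Thus, a large group can drive a small group while receiving only a weak reaction.

**Definition (Cells).** A cell is a pair of equally large groups $g_+,g_-$. We write their fields as $h\pm y$, and call $h$ the *bias*, $y$ the *signal*, and $d=(m_{g_+}-m_{g_-})/2$ the *output*.

**Example.** Suppose that the spins of a cell are close to a unit vector $p$, the bias is $Bp$, and the signal is $B'd$. To first order, each step multiplies $d$ by $(1+B')/(1+B)$. A change in the bias therefore switches the cell between damping and amplification.

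## 4 Main Results

**Intuitive Explanation.** Let $U$ be the large clique. Its mean $m_U$ starts near zero and grows geometrically, and the objective is large only when $m_U$ is large. We couple $U$ weakly to two cells $V$ and $V'$, with one negative edge in this triangle. Suppose that $V$ amplifies for $L$ steps and that $V'$ amplifies for the next $L$ steps. Only the route $U\to V\to V'\to U$ benefits from both periods. With suitable weights, it returns the vector that cancels the component of $m_U$ orthogonal to the bias. Two such cycles with orthogonal biases cancel all of $m_U$.

The biases must be switched on schedule. Two smaller cliques first turn the randomness of the initial spins into an orthonormal pair of directions. A weakly driven group then moves at a nearly constant speed and serves as a clock. Chains of $O(\log n)$ cells convert its slow motion into sharp switches at prescribed times.

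**Theorem 1.** *For all $\eta>0$ and $\gamma\in(0,1)$, there exist $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $k\ge2$, there is a symmetric matrix $A$ with zero diagonal, $\|A\|_\infty\le1$ and $\mathrm{SDP}(A)\ge cn$, such that the following holds with probability at least $1-\gamma$ over the initialization. For all perturbations with $|\xi_i(t)|\le n^{-0.7}$ and all $t\le n^c$,*

- *$f(\sigma(t))\le n^{1-c}$;*
- *all but $n^{1-c}$ nodes satisfy $|\sigma_i(t)-\sigma_i(0)|\le n^{-c}$.*

The rest of this section gives the construction and the main lemmas. The proofs are in Appendix B. The lemmas allow the larger perturbations $|\xi_i(t)|\le n^{-2/3}$.

**Parameters.** We choose large integers $K_1,K_2,K_3$ and then small positive constants $c_0,\lambda,a,b,\varepsilon$, in this order. Each is sufficiently large or small given $\eta$, $\gamma$ and the earlier choices. Set
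$$T=\lfloor n^{c_0}\rfloor,\quad r=T^{-K_1},\quad M=T^{100},\quad \rho=10^{-4},\quad \ell=\lceil10.7\log(1/r)\rceil,\quad L=\lceil K_3\log T/b\rceil .$$
We use three settling times,
$$t_1=\lceil C_1\log n/\lambda\rceil,\qquad t_2=\lceil C_2K_1\log T/a\rceil,\qquad t_3=\lceil C_3K_3\log T/b\rceil .$$
Constants written $C$ or $C_i$ depend only on $\gamma$. Constants in $O(\cdot)$ may depend on all the choices, but never on $n$ or $k$. We always assume that $n$ is large.

Every power of $T$ below has an exponent bounded in terms of $\gamma,K_1,K_2,K_3$. We take $c_0$ so small that all these powers are at most $n^{0.001}$. The choices of $a,b,\varepsilon$ ensure
$$at_1\le\log T,\qquad bt_2\le0.001\log T,\qquad(1+\varepsilon)^{4L}\le T^{1/2}.\tag{3}$$

**An Ideal Switch.** For real $\tau$ and integer $t$, let $x_0(t)$ be $\kappa r$ times the projection of $t-\tau$ onto $[-2T,2T]$. Let $x_{\ell+1}=0$. For $1\le j\le\ell$, let $x_j(t+1)$ be the first coordinate of
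$$F\Big(\big(x_j,\sqrt{1-x_j^2}\big),\ a(y_j,1)\Big),\qquad y_j=1.1(x_{j-1}+\rho x_{j+1}),\tag{4}$$
evaluated at time $t$. Start this recursion from zero. Let $X^\tau(t)$ be the limit of $x_\ell(t)$ as the starting time tends to $-\infty$.

**Lemma 2.** *The limit exists and is nonincreasing in $\tau$. It satisfies $|X^\tau(t)|\le0.436$ and $X^{\tau+1}(t+1)=X^\tau(t)$. Moreover, $X^\tau(t)\le-0.4$ for $t\le\tau-1$, and $X^\tau(t)\ge0.4$ for $t\ge\tau+t_2$.*

**Feedback Weights.** Define a one-step multiplier, the gain of one cell, and the gain of two cells in series by
$$\mu^\tau(t)=\frac{1+1.6b}{1+b\,(2-X^\tau(t)+X^{\tau+L}(t))},$$
$$\Phi^\tau(t,s)=\prod_{j=s}^{t-1}\mu^\tau(j),\qquad\Psi^\tau(t,s)=\sum_{s<j<t}\Phi^{\tau+L}(t,j)\,\Phi^\tau(j,s).$$
With $\vartheta=1+\kappa\varepsilon$, let
$$\Gamma(\tau)=\sum_{|s|\le L/3}\ \sum_{|t-2L|\le L/3}\Psi^\tau(t,s)\,\vartheta^{s-t-1},\qquad\bar\Gamma=\int_0^1\Gamma(\tau)\,d\tau .$$
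Finally, set
$$H=\Phi^0(L,0),\qquad\beta=H^{-2/3},\qquad\hat\beta=\frac{\beta}{1+1.6b},\qquad\beta'=\frac1{\kappa M\hat\beta^2\bar\Gamma}.$$
Lemma 10 will show that $T^{K_3/4}\le H\le T^{K_3}$ and $\beta'\le\beta$.

**The Instance.** Besides $U$, the instance has six levels.

| Level | Component | Field or bias | Signal |
|---|---|---|---|
| 1 | groups $R_1,R_2$ | $\lambda m_{R_i}$ | |
| 2 | group $P$ | $a(m_{R_1}+m_{R_2})/2$ | |
| 2 | group $Q$ | $a(m_{R_1}-m_{R_2})/2$ | |
| 3 | group $S$ | $rm_P$ | |
| 4 | cell $Y$, output $d_Y$ | $am_P$ | $am_S$ |
| 5 | cell $j$ of a chain, output $d_j$ | $am_Q$ | $1.1a(d_{j-1}+\rho d_{j+1})$ |
| 6 | cell $V$, output $w$ | $b(2m_P-D_\tau+D_{\tau+L})$ | $1.6bw+\beta u+\beta w'$ |
| 6 | cell $V'$, output $w'$ | $b(2m_P-D_{\tau+L}+D_{\tau+2L})$ | $1.6bw'+\beta w-\beta'u$ |

A *chain* with parameter $\tau$ has $\ell$ cells. Its boundary terms are $d_0=m_S-d_Y-\kappa r\tau m_P$ and $d_{\ell+1}=0$, and its output is $D_\tau=d_\ell$. An *amplifier* with parameter $\tau$ is a pair $V,V'$, driven by its own three chains.

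Levels 3–6 occur in two copies, with $P$ and $Q$ exchanged in the second copy. *Cycle* $\nu\ge0$ starts at time $s_\nu=t_3+4L\nu$. Each cycle with $s_\nu\le T$ has $M$ amplifiers, with parameters $s_\nu+L+i/M$ for $0\le i<M$. Even cycles use the first copy and odd cycles use the second. The $M$ offsets will average out the random starting time of the clock.

Each group at level 6 has size $N$. We put $\Theta=\sqrt{|U|/(2N)}$ and $u=\Theta m_U$. The field of $U$ is
$$\varepsilon m_U+\Theta^{-1}\sum_{\text{amplifiers}}(\beta w-\beta'w').$$

Within a chain, each cell is $\rho$ times as large as the preceding cell. Hence (2) holds within each level, and between level 6 and $U$. For every coupling to an earlier level, we add the reverse coupling required by (2). We call these added terms *reactions*.

Each group at levels 1–5 is at least $r^{-2}$ times as large as all later levels together. The reaction coefficients of any group therefore sum to at most $r^2$ in absolute value. The common size of $R_1,R_2$ is increased by a further power of $T$, specified in the proof of Lemma 3.

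There are at most $T^{102}$ groups, and $\rho^{-\ell}\le T^{CK_1}$. We can thus choose all sizes at levels 1–6 as multiples of $N$, with total at most $NT^{K_2}$. Take $N=\lfloor n/T^{K_2+1}\rfloor\ge n^{0.9}$, and put the remaining nodes in $U$. Then $|U|\ge n-n/T$ and $1\le\Theta\le T^{K_2+1}$.

For large $K_3$, the absolute row sums of $J$ are $\lambda+o(1)$ at level 1, at most $5a$ at levels 2–5, at most $6b$ at level 6, and $\varepsilon+o(1)$ on $U$. In particular, $\|A\|_\infty\le1$.

**Behavior of the Instance.** First, the groups at level 1 choose two random directions.

**Lemma 3.** *There are independent uniform unit vectors $e_1,e_2$, determined by the initialization, such that with probability $1-o(1)$ we have $|m_{R_i}(t)-e_i|\le r^2$ for $i=1,2$ and all $t_1\le t\le T$.*

Next, the chains reproduce the ideal switch up to a shift in time.

**Lemma 4.** *With probability at least $1-\gamma$, there are orthonormal vectors $p,q$ and a real number $\tau_0$ with $|\tau_0|\le t_2$ such that, for $t_2\le t\le T$ and every chain in the first copy,*
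$$m_P=p+O(r^2),\qquad m_Q=q+O(r^2),\qquad D_\tau(t)=X^{\tau+\tau_0}(t)\,p+O(T^{-100}).$$
*The chains in the second copy satisfy the same formula with $q$ in place of $p$ and their own shift.*

Finally, the amplifiers hold the large clique in place.

**Lemma 5.** *On the event constructed in Lemma 4, every spin of $U$ stays within $T^{-100}$ of its initial value until time $T$.*

## 5 Conclusion

In this paper, we showed that randomly initialized Burer–Monteiro gradient ascent can need polynomially many iterations to obtain any constant fraction of the optimum. Neither a larger rank nor small perturbations remove this slowdown. A favorable landscape and an escape direction with a constant growth rate are thus not enough for fast convergence.

## A More Discussion on Assumptions

The conditions $\|A\|_\infty\le1$ and $\mathrm{SDP}(A)\ge cn$ exclude a trivial slowdown caused by rescaling the objective. As in [7, 14], the entries of $A$ may have both signs. The matrix depends on the step size and the rank, but not on the initialization or the perturbations. The constant $c$ is very small, and we have not optimized it.

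We do not claim the result for sparse matrices or for weights of a single sign. The theorem also does not cover line search, momentum, second-order steps, or learned modifications of (1).

## B Proofs

For nonzero $x,y$, the squared distance between $x/|x|$ and $y/|y|$ equals $(|x-y|^2-(|x|-|y|)^2)/(|x||y|)$. For spins $\sigma,\sigma'$ and $|h|,|h'|\le0.1$, this gives
$$|F(\sigma,h)-F(\sigma',h')|\le\frac{|\sigma-\sigma'|+|h-h'|}{\sqrt{|\sigma+h||\sigma'+h'|}}\le e^{|h|+|h'|}\big(|\sigma-\sigma'|+|h-h'|\big).\tag{5}$$
Since $\big||\sigma+h|-|\sigma'+h|\big|\le|h||\sigma-\sigma'|/0.9$, it also gives
$$|F(\sigma,h)-F(\sigma',h)|\ge\frac{e^{-|h|^2}|\sigma-\sigma'|}{\sqrt{|\sigma+h||\sigma'+h|}}\ge e^{-2|h|}|\sigma-\sigma'|.\tag{6}$$
Expanding $(1+2\langle\sigma,h\rangle+|h|^2)^{-1/2}$ yields
$$F(\sigma,h)=\sigma+(I-\sigma\sigma^\top)h+\mathcal R(\sigma,h),\tag{7}$$
where $|\mathcal R|\le C|h|^2$ and $\mathcal R$ is $CB$-Lipschitz on $|h|\le B$. We also use the elementary bounds
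$$|F(\sigma,h)-\sigma|\le2|h|,\qquad|\sigma+h|\ge1+\langle\sigma,h\rangle,\qquad\langle F(\sigma,h),h\rangle\ge\langle\sigma,h\rangle.$$
All times in the actual iteration are at most $T$.

**Lemma 6.** *With probability $1-o(1)$, uniformly in $k$, the initial spins satisfy the following for every group $g$.*

1. *$|m_g|$ and $\|\Sigma_g-I/k\|$ are at most $T^{102}|g|^{-1/2}\le n^{-0.4}$.*
2. *If $g\in\{R_1,R_2\}$, then $|m_g|\ge T^{-1}|g|^{-1/2}$.*
3. *For $\delta\in[n^{-0.1},1]$, any set of more than $\delta|g|$ spins of $g$ contains two at distance greater than $\delta$.*
4. *Let $F_{\mathbf h}$ apply the fields $h_0,\dots,h_{t-1}$ successively. Whenever $t\le\log^2n$, $|h_s|\le0.1$ and $\sum_s|h_s|\le0.01\log n$, the average of $F_{\mathbf h}$ over $g$ is within $n^{-0.1}$ of its average over the sphere.*

*Proof.* For item 1, both quantities have second moment at most $1/|g|$, where we bound the operator norm by the Frobenius norm. Apply Markov's inequality and a union bound.

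For item 2, $|g||m_g|^2$ has mean one and variance at most $2/k$. This proves the claim along sequences with $k\to\infty$. The central limit theorem proves it for each fixed $k$. Passing to subsequences gives uniformity.

For item 3, the angle between two uniform spins has a nondecreasing density on $[0,\pi/2]$, with mass $1/2$ there. Hence
$$\Pr[|\sigma-\sigma'|\le\delta]\le\delta/3\qquad(0\le\delta\le1).\tag{8}$$
Apply the Dvoretzky–Kiefer–Wolfowitz inequality, with error $n^{-0.2}$, to the distances from each spin. Every ball of radius $\delta$ about a spin then contains at most $\delta|g|$ spins of $g$.

For item 4, first let $k\le\sqrt n$. The admissible field sequences and the unit test vectors have a $1/n$-net of size $\exp(O(\sqrt n\log^3n))$. At each net point, Hoeffding's inequality bounds the probability of a deviation of $n^{-0.1}/2$ by $2\exp(-n^{0.7}/8)$. Inequality (5) extends the bound beyond the net.

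Now let $k>\sqrt n$, and let $W$ be the span of the fields. By item 1, replacing each spin with its nearest unit vector in $W^\perp$ moves the spins by at most $n^{-0.19}$ on average. The same holds for a uniform spin. The map $F_{\mathbf h}$ is $n^{0.02}$-Lipschitz. On the unit sphere of $W^\perp$, it has the form $\sigma\mapsto\alpha\sigma+v$ with fixed $\alpha\in[0,1]$ and $v\in W$. Both averages are therefore within $O(n^{-0.17})$ of $v$. ∎

We work on this event from now on.

**Lemma 7.** *Let $B\le0.05$ be a positive constant, and let $D(s)$ be the largest output norm in a family of cells. Suppose that, for $s<t$, their fields have norm at most $B$ and their signals have norm at most $B(D(s)+\iota)$. If $Bt\le0.01\log n$, then*
$$D(t)\le(2n^{-0.1}+\iota)e^{4Bt}.$$
*The maximum $D$ may also include $|m_U|$, provided that the field of $U$ has norm at most $BD(s)/2$.*

*Proof.* By (5), removing the perturbations while keeping the same fields changes each spin by at most $n^{-0.1}$. Apply Lemma 6(4) to both groups of a cell, and compare the two spherical averages using (5). This gives
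$$D(t)\le2n^{-0.1}+\sum_{s<t}Be^{2B(t-s)}(D(s)+\iota).$$
The same bound holds for $|m_U|$, since $|F(\sigma,h)-\sigma|\le2|h|$. Induction gives $D(t)+\iota\le(2n^{-0.1}+\iota)e^{4Bt}$, because $e^{-4Bt}+(1-e^{-2Bt})/2\le1$. ∎

**Lemma 8.** *Fix $0<\theta<\theta'\le30^\circ$ and $\omega\in(0,1]$. There is $C'$ such that the following holds for every sufficiently small constant $B>0$, every unit vector $p$, and every $\delta\in[n^{-0.1},1/2]$. Suppose that a group has $\sum_{s<t_0}|h(s)|\le Z\le0.01\log n$, and that from time $t_0$ on,*
$$\omega B\le|h|\le B,\qquad\angle(h,p)\le\theta.$$
*Then there is a fixed set of at least a $1-\delta$ fraction of its spins with the following property. From time $t_0+C'(Z+\log(1/\delta))/B$ on, as long as the hypothesis lasts, the set has diameter at most $\delta$ and lies within angle $\theta'$ of $p$. If $h$ also stays within $\iota$ of a positive multiple of $p$, then these spins and the mean are within $O(\delta+\iota)$ of $p$.*

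We call these spins *captured*.

*Proof.* By (6), two spins initially more than $\delta$ apart are at least $\delta e^{-2Z}/2\ge n^{-0.2}$ apart at time $t_0$. A spin within $45^\circ$ of $-p$ has $\langle\sigma,h\rangle\le-|h|/4$. While both spins stay in this cap, (6) shows that their distance grows by a factor of at least $e^{\omega B/20}$ per step, including perturbations. By Lemma 6(3), all but a $\delta$ fraction of the spins are outside this cap at some time within $C''(Z+\log(1/\delta))/B$ steps. Here $C''$ depends only on $\omega$.

Suppose that $\theta'\le\angle(\sigma,p)\le135^\circ$. The unit tangent at $\sigma$ toward $p$ makes an angle of at most $\max\{90^\circ-(\theta'-\theta),75^\circ\}$ with $h$. By (7), $\langle\sigma,p\rangle$ increases by at least $B$ times a positive constant depending only on $\theta,\theta',\omega$. Thus the spin soon enters the cap of angle $\theta'$. It stays there because $h+\xi_i$ lies in the convex cone generated by that cap.

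Inside the cap, $|\sigma+h+\xi_i|\ge1+\omega B/3$. By (5), the distance $\Delta$ between two spins satisfies
$$\Delta(t+1)\le\frac{\Delta(t)+2n^{-2/3}}{1+\omega B/3}.$$
This proves the diameter bound. Since $F(p,B'p)=p$ for $B'>0$, the same comparison with $p$ proves the last assertion. ∎

**Stability of a chain.** In (4), the new value of $x_j/\sqrt{1-x_j^2}$ is a convex combination of its old value and $y_j$. Consequently, for any input with $|x_0|\le2rT$, the recursion preserves the bounds
$$\frac{|x_j|}{\sqrt{1-x_j^2}}\le\min\{2rT\cdot1.101^j,\ 0.481\}.\tag{9}$$
Indeed, $1.1(1/1.101+1.101\rho)<1$ and $1.1(1+\rho)\cdot0.436<0.48$.

**Lemma 9.** *Let $p,q$ be orthonormal, and let $x$ solve (4) and satisfy (9). Let $\sigma_{j,\pm}$, for $1\le j\le\ell$, be spins that always satisfy $\langle\sigma_{j,\pm},q\rangle\ge0.9$. Put $d_j=(\sigma_{j,+}-\sigma_{j,-})/2$, $d_0=x_0p$ and $d_{\ell+1}=0$. Suppose that their update fields are within $\iota\le a/100$ of*
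$$aq\pm1.1a(d_{j-1}+\rho d_{j+1}).$$
*After $t$ steps,*
$$|d_\ell-x_\ell p|\le r^{-1.85}T^6\big(2e^{-at/200}+200\iota/a\big).$$

*Proof.* The spins $\sigma^*_{j,\pm}=\sqrt{1-x_j^2}\,q\pm x_jp$ evolve under the fields $h^*=a(q\pm y_jp)$. Let $E_j=\max_\pm|\sigma_{j,\pm}-\sigma^*_{j,\pm}|$ and $E_0=E_{\ell+1}=0$.

All the spins and fields have positive inner products. By (5), replacing the actual field $h$ by $h^*$ costs at most $|h-h^*|$. Under the common field $h^*$, the distance is multiplied by at most $(|\sigma+h^*||\sigma^*+h^*|)^{-1/2}$. Both inner products with $h^*$ are at least $a(0.9-0.436\cdot0.48)$, so this factor is at most $1-0.68a$.

Let $\ell_1$ be the largest integer with $2rT\cdot1.101^{\ell_1+1}\le10^{-3}$. For $j\le\ell_1$, (9) improves the two inner products to $0.899a$ and $0.999a$. The factor is then at most $1-0.948a$. Therefore
$$E_j(t+1)\le(1-c_ja)E_j+1.1a(E_{j-1}+\rho E_{j+1})+\iota,$$
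where $c_j=0.948$ for $j\le\ell_1$ and $c_j=0.68$ otherwise.

Set $W_0=1$. Let $W_j/W_{j-1}$ equal $1.17$ for $j\le\ell_1$ and $2$ otherwise. Then $E=\max_jE_j/W_j$ satisfies $E(t+1)\le(1-a/200)E(t)+\iota$. Finally, $\ell_1=\log(1/(rT))/\log1.101+O(1)$ gives
$$W_\ell=1.17^{\ell_1}2^{\ell-\ell_1}\le r^{-1.85}T^6.\qquad∎$$

**Proof of Lemma 2.** Apply Lemma 9, with $\iota=0$, to two solutions with different starting times. It shows that the limit exists. The bound follows from (9), and the shift identity follows from the definition. The update (4) is odd, and it is increasing in $y_j$. It is also increasing in $x_j$, since $F(\cdot,h)$ preserves the orientation of the circle when $|h|<1$. Solutions are thus monotone in their inputs, which gives monotonicity in $\tau$.

With the constant input $\kappa r$, the solution from zero increases to an equilibrium $\bar x\ge0$. It satisfies $\bar x_j/\sqrt{1-\bar x_j^2}\ge1.1\bar x_{j-1}$, or equivalently
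$$\bar x_j\ge\psi(\bar x_{j-1}),\qquad\psi(x)=\frac{1.1x}{\sqrt{1+1.21x^2}}.$$
We have $\psi(x)\ge1.099x$ on $[0,0.03]$, and the iterates of $\psi$ from $0.03$ increase to $\sqrt{0.21/1.21}>0.416$. Since $10.7\log1.099>1$, it follows that $\bar x_\ell\ge0.41$.

Up to time $\tau-1$, the input is at most $-\kappa r$, so $X^\tau\le-\bar x_\ell$. From time $\tau+1$, the solution dominates the solution with the same state and constant input $\kappa r$. By Lemma 9, the output of the latter is within $0.01$ of $\bar x_\ell$ after $CK_1\log T/a$ steps. ∎

**Proof of Lemma 3.** Let $N_R=|R_i|$, and let $N'$ be the total size of levels 2–6. Put $\delta=r^4T^{-4}$ and $\Lambda=1+\kappa\lambda$. We first run each $R_i$ alone, without reactions or perturbations. We mark this run with tildes and write $\alpha_t=|\tilde m(t)|$. Since $\langle\tilde m(t+1),\tilde m(t)\rangle\ge\alpha_t^2$, the sequence $\alpha_t$ is nondecreasing.

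*Growth.* Let $t_*$ be the first time at which $\alpha_t$ exceeds a small absolute constant $\alpha_*$. Until then, $\alpha_{t+1}\ge(1+\lambda/3)\alpha_t$ by induction. Indeed, this growth at earlier times implies that each spin has moved by at most $2\lambda\sum_{s<t}\alpha_s\le6\alpha_t$. Equation (7) and Lemma 6(1) then give
$$|\alpha_{t+1}/\alpha_t-\Lambda|\le C\lambda(\alpha_t+n^{-0.4}).$$
By Lemma 6(2), $t_*\le C\log n/\lambda$. The errors are summable, so $\alpha_t$ is within constant factors of $\Lambda^t\alpha_0$ for $t\le t_*$.

*Alignment.* At a time $t\ge t_*$, put
$$\phi_i=\prod_{s<t}|\tilde\sigma_i(s)+\lambda\tilde m(s)|^{-1},\qquad W=\lambda\sum_{s<t}\alpha_s^2.$$
Average the inequality $\log|\sigma+h|\ge\langle\sigma,h\rangle-|h|^2$ over the spins. It shows that some spin $o$ has $\phi_o\le e^{-(1-\lambda)W}$. Suppose that spins $i,j$ start more than $\delta$ apart and that $\phi_i\ge\phi_j$. Inequalities (5) and (6), with the triangle inequality through $o$, give
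$$\delta e^{-\lambda W}\sqrt{\phi_i\phi_j}\le|\tilde\sigma_i(t)-\tilde\sigma_j(t)|\le4\sqrt{\phi_i\phi_o}.$$
Hence $\phi_j\le16\delta^{-2}e^{-W/2}$. By Lemma 6(3), this bound holds for all but a $\delta$ fraction of the spins. By (5), those spins have diameter at most $32\delta^{-2}e^{-W/2}$.

Since $W\ge\lambda\alpha_*^2(t-t_*)$, the first time $t_{**}$ with $\alpha_t\ge1-3\delta$ satisfies
$$t_{**}\le t_*+C\log(1/\delta)/\lambda\le t_1.$$
Let $e_i$ be the direction of $\tilde m(t_{**})$. For initial data with no such time, use the first initial spin of $R_i$. Each $e_i$ is a rotation-equivariant function of the initial spins of $R_i$. Thus $e_1,e_2$ are independent and uniform.

*Comparison with the actual run.* Put
$$\Omega=T^{103}N^{-1/2},\qquad\chi=T^{105}N'/\sqrt{NN_R}.$$
By increasing $N_R/N$, we make $\chi$ smaller than a sufficiently large fixed power of $\delta$. For each $R_i$, let
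$$E_t=\max\Big\{|m-\tilde m|,\ \tfrac1{10}\max_j|\sigma_j-\tilde\sigma_j|\Big\}.$$
We prove two claims by a joint induction. Every group mean has norm at most $\Omega\Lambda^t$, and $E_t\le\chi\alpha_t$ up to the time $t_*$ of that group.

For groups other than $R_1,R_2$, one step changes the mean by at most $10a\Omega\Lambda^t+2n^{-2/3}$. This preserves the first claim because $a\ll\lambda$. It also shows that the reaction and the perturbation on a spin of $R_i$ total at most $z_t=2(N'/N_R)\Omega\Lambda^t\le\alpha_t$.

For $t<t_*$, both fields are $O(\alpha_t)$, and $\|\tilde\Sigma-I/k\|=O(\alpha_t+n^{-0.4})$. Subtract the two versions of (7) to compare the means. Use (5) and $1+\lambda/10\le\Lambda$ to compare the individual spins. We obtain
$$E_{t+1}\le\big(\Lambda+O(\alpha_t+n^{-0.4})\big)E_t+O(z_t).$$
Therefore $E_t=O(tz_t)\le\chi\alpha_t$, by Lemma 6(2). This also gives $|m_{R_i}|\le\Omega\Lambda^t$ up to $t_*$. After $t_*$ that bound is automatic, since $\Omega\Lambda^{t_*}\ge1$. The induction is complete.

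Between $t_*$ and $t_{**}$, (5) multiplies the largest spin difference by at most $e^{5\lambda}$ per step and adds $O(N'/N_R)$. At time $t_{**}$, the difference is $O(\chi\delta^{-C})\le\delta$.

*Persistence.* After $t_{**}$, the norm of the actual mean decreases by at most $O(N'/N_R)$ per step. It therefore stays above $1-5\delta$ until time $T$, and the average of $|\sigma_j-m|^2$ is at most $10\delta$. Since $F(\sigma,\lambda\sigma)=\sigma$, (5) shows that the mean moves by $O(\sqrt\delta)$ per step. Its distance from $e_i$ is thus $O(T\sqrt\delta)\le r^2$. ∎

**Proof of Lemma 4.** By (8), $|e_1\pm e_2|\ge\gamma$ with probability at least $1-2\gamma/3$. We intersect this event with the event of Lemma 6. The result depends only on the initialization and has probability at least $1-\gamma$. Let $p,q$ be the directions of $e_1+e_2$ and $e_1-e_2$. They are orthogonal. It suffices to treat the first copy.

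*The directions.* Apply Lemmas 3 and 8 to $P$ and $Q$, with $Z=5\log T$. With $\delta=1/T$, their means are within $O(1/T)$ of $p,q$ from a time $t'\le C\log T/a$ on. With $\delta=r^2$, the errors are $O(r^2)$ from a time $t^\circ\le CK_1\log T/a$ on.

*The clock.* Each spin of $S$ moves by $O(rT)$ in total. Equation (7) gives
$$m_S(t)=\kappa r\sum_{s<t}m_P(s)+O(r^2T^2).$$
Thus there are a fixed number $\tau_0$ and a fixed vector $v\perp p$, with $|\tau_0|,|v|\le2t^\circ$, such that
$$m_S(t)=\kappa r\big((t-\tau_0)p+v\big)+O(r^2T^2)\qquad(t\ge t^\circ).$$
The two fields of $Y$ are then within $O(r^2T^2)$ of positive multiples of $p\pm\kappa rv$. After another $CK_1\log T/a$ steps, Lemma 8 gives $d_Y=\kappa rv+O(r^2T^2)$. The input of a chain is therefore
$$d_0(t)=\kappa r(t-\tau-\tau_0)\,p+O(r^2T^2).\tag{10}$$
Here $|t-\tau-\tau_0|\le2T$, so the main term is the input of the ideal switch.

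*Entering the cap.* Apply Lemma 7 to $Y$ and all chain cells, with $B=5a$ and $\iota=O(rT)$. Up to any time of the form $C\log T/a$, their outputs are $O(rT^{1+20C})$. This is $o(1)$ when $K_1$ is large. From $t'$ to that time, the chain fields are $aq+o(1)$ and the fields of $Y$ are $ap+O(1/T)$.

By Lemma 8, there is a time $t''\le C\log T/a$ at which all but a $1/T$ fraction of each chain group satisfies $\langle\sigma,q\rangle\ge0.9$. The constant $C$ here does not depend on $K_1$. Also $d_Y=o(1)$, and hence $d_0=o(1)$, at all later times.

*Staying in the cap.* Write $|x|_*=|\langle x,q\rangle|+|x-\langle x,q\rangle q|$. Two spins in the cap, at angles $\varphi\ge\varphi'$ from $q$, satisfy
$$|\sigma-\sigma'|_*\le\cos\varphi'-\cos\varphi+\sin\varphi+\sin\varphi'\le2\sin\varphi\le2\cdot0.436.$$
As long as the captured spins remain in the cap, we therefore have $|d_j|_*\le0.436+o(1)$. Every chain field, including perturbations, then has the form $a(q+x)$ with $|x|_*\le0.481$. The tangent of its angle with $q$ is at most $0.481<\tan(\arccos0.9)$. By induction, the captured spins and the fields keep these properties until time $T$.

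*Tracking the switch.* Apply Lemma 8 again from time $t'$, now with $\delta=r^2$. After $CK_1\log T/a$ steps, choose one captured spin from each chain group. It stays in the cap and within $O(r^2)$ of its group mean. By (10), these spins satisfy Lemma 9 with $\iota=O(r^2T^2)$. After a further $CK_1\log T/a$ steps, the output error is $O(r^{0.15}T^8)$. This is $O(T^{-100})$ for $K_1\ge1000$. ∎

**Lemma 10.** *We have $T^{K_3/4}\le H\le T^{K_3}$, $\bar\Gamma\ge H^2/T$ and $\beta'\le\beta$. The following hold for $|\tau|\le t_2+1$ and $s\le j\le t\le s+T$.*

1. *Each of $\Phi^\tau(t,s)$, $\Phi^{\tau+L}(t,s)$ and $\Phi^\tau(t,j)\Phi^{\tau+L}(j,s)$ is at most $TH$.*
2. *$\prod_{i=s}^{t-1}\max\{\mu^\tau(i),\mu^{\tau+L}(i)\}\le TH^2$.*
3. *$\Psi^\tau(t,s)\le T^2H^2$. Outside the rectangle $\mathcal B=\{|s|\le L/4,\ |t-2L|\le L/4\}$, it is at most $T^{2-0.07K_3}H^2$.*

*Moreover, for $|\tau_0|\le t_2$,*
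$$\frac1{M\bar\Gamma}\sum_{i=0}^{M-1}\ \sum_{(s,t)\in\mathcal B}\Psi^{\tau_0+i/M}(t,s)\,\vartheta^{s-t-1}=1+O(T^{-100}).\tag{11}$$

*Proof.* Lemma 2 and telescoping give $\sum_t(X^\tau(t)-X^{\tau+1}(t))\le1$. The definition of $\mu$ gives $\mu^{\tau+L}(t)=\mu^\tau(t-L)$ and
$$\sum_t|\log\mu^\tau(t)-\log\mu^{\tau'}(t)|\le2b\sum_t|X^\tau(t)-X^{\tau'}(t)|.\tag{12}$$

Apart from at most $2t_2+4$ times, $X^0-X^L$ lies in $[0.8,0.872]$ on $[0,L)$ and in $[-0.036,0.036]$ elsewhere. Also, $\log\mu^0$ differs from $b(X^0-X^L-0.4)$ by at most $Cb^2$. Modify $\mu^0$ at the exceptional times to obtain a sequence $\bar\mu$ with
$$\log\bar\mu\in[0.3b,0.5b]\ \text{ on }[0,L),\qquad\log\bar\mu\in[-0.5b,-0.3b]\ \text{ elsewhere}.$$
By (3) and (12), $\sum_t|\log\mu^\tau-\log\bar\mu|\le0.1\log T$ for $|\tau|\le t_2+1$. It is therefore enough to estimate products of $\bar\mu$.

Let $\bar H$ be its product over $[0,L)$. This is within a factor $T^{0.1}$ of $H$, which proves the bounds on $H$. The product over any interval $[s,t)$ is at most $\bar H$. It is at most $\bar He^{-0.07bL}$ unless $|s|\le L/4$ and $|t-L|\le L/4$.

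In the last expression of item 1, one of the two products of $\bar\mu$ is at most one, according to whether $j\le L$. In item 2, only the intervals $[0,L)$ and $[L,2L)$ contribute growth. These observations prove items 1–3. The single term $s=0$, $j=L$, $t=2L$ and (3) give $\bar\Gamma\ge H^2/T$. Hence $\beta'=O(T\beta/M)\le\beta$.

By (12) and the monotonicity of $X^\tau$ in $\tau$, the total variation of $\log\Gamma$ on $[0,1]$ is at most $4b$. The average of $\Gamma$ over any grid of spacing $1/M$ in $[0,1)$ is thus $\bar\Gamma(1+O(1/M))$. The fractional parts of $\tau_0+i/M$ form such a grid. The rectangle defining $\Gamma$, shifted by $\lfloor\tau_0+i/M\rfloor$, contains $\mathcal B$ because $t_2+2\le L/12$. By item 3, the terms outside $\mathcal B$ total at most $T^{-100}\bar\Gamma$. This proves (11). ∎

**Proof of Lemma 5.** Put $\zeta=H^{-3}$ and $\delta=H^{-6}$. Let $p_\nu$ equal $p$ for even $\nu$ and $q$ for odd $\nu$. Let $\Pi_\nu=I-p_\nu p_\nu^\top$.

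*The initial period.* Apply Lemma 7 to the amplifier cells and $U$, with $B=6b$ and $\iota=0$. By the choice of $c_0$, all of $|u|,|w|,|w'|$ are at most $n^{-0.05}\le\delta$ up to time $t_3$.

By Lemma 4, from time $t_2$ each bias in cycle $\nu$ is within $O(T^{-100})$ of a multiple of $p_\nu$, with coefficient in $[1.1b,2.9b]$. By Lemma 8, at time $t_3$ all but a $\delta$ fraction of each amplifier group has diameter at most $\delta$ and is within $O(T^{-100})$ of $p_\nu$. This remains true while
$$|u|\le\zeta,\qquad|w|,|w'|\le H^{-1}\ \text{ for all amplifiers}.\tag{13}$$
We prove (13) by induction. Assume that it holds up to the current time.

*Linear equations.* Fix an amplifier of cycle $\nu$ with parameter $\tau$. Write $\mu=\mu^{\tau+\tau_0}$ and $\mu'=\mu^{\tau+\tau_0+L}$, using the shift of its copy. Choose captured spins $\sigma_\pm$ of $V$. Their half-difference is $w+O(\delta)$ and is orthogonal to $\sigma_++\sigma_-$. Hence
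$$|\Pi_\nu w-w|=O(T^{-100}|w|+\delta).$$
Before normalization, both updated spins are within $O(T^{-100})$ of $(1+1.6b)p_\nu/\mu(t)$. The derivative of $x\mapsto x/|x|$ at that point is $\mu(t)\Pi_\nu/(1+1.6b)$. Integrate the derivative along the segment between the two vectors, and do the same for $V'$. We obtain
$$\begin{aligned}
w(t+1)&=\mu(t)\big[(I+E)w+\hat\beta(\Pi_\nu+E)(u+w')\big]+O(\delta),\\
w'(t+1)&=\mu'(t)\big[(I+E)w'+\hat\beta(\Pi_\nu+E)(w-(\beta'/\beta)u)\big]+O(\delta).
\end{aligned}\tag{14}$$
Each occurrence of $E$ denotes a matrix of norm $O(T^{-100})$.

*Expansion into paths.* Unroll (14) from time $t_3$. An input $u(s)$ enters one of the two cells. At each later step it stays in its cell or switches, and each switch contributes a factor $\hat\beta$. The matrices along a path multiply to $\Pi_\nu+O(T^{-99})$. For fixed endpoints, there are at most $T^j$ paths with $j$ switches.

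By Lemma 10(2), the multipliers along any path have product at most $TH^2$. This also applies to the initial values and to the additive errors. Therefore
$$|w|,|w'|=O\big(T^2H^2(\beta\zeta+\delta)\big)<H^{-1},$$
which proves the second part of (13) at the next step.

Consider the quantity $\beta w-\beta'w'$. By Lemma 10(1–2), paths with no switch, with one switch from $V'$ to $V$, or with at least two switches contribute
$$O\big(\beta^2\zeta T\,(TH+\beta T^2H+\beta^2T^3H^2)\big)=O(T^4H^{-1/3}\zeta).$$
The initial values and the additive errors contribute less. Summed over at most $TM$ amplifiers, these terms are $O(T^{-100}\zeta)$ for large $K_3$.

The remaining paths switch once, from $V$ to $V'$. For amplifier $i$ of cycle $\nu$, their multipliers sum to
$$\Psi_{\nu,i}(t,s)=\Psi^{\tau_0+i/M}(t-s_\nu-L,\ s-s_\nu-L).$$
Their coefficient is $-\beta'\hat\beta^2=-1/(\kappa M\bar\Gamma)$. By Lemma 10, $\Psi_{\nu,i}/(M\bar\Gamma)\le T^3/M$. Replacing their matrices by $\Pi_\nu$ thus causes a total error of $O(T^{-94}\zeta)$. By Lemma 10(3), with an error of the same order we may keep only the times
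$$s\in I_\nu=\{s:|s-s_\nu-L|\le L/4\},\qquad t\in O_\nu=\{t:|t-s_\nu-3L|\le L/4\}.$$
Both intervals lie within cycle $\nu$, and $I_\nu$ precedes $O_\nu$.

*Cancellation.* It follows that the field of $U$ is $O(T^4\zeta)$. Each spin of $U$ has therefore moved by at most
$$O(T^5\zeta)\le T^{-100}.\tag{15}$$
Hence $\Sigma_U=I/k+O(T^{-100})$. By (7), during cycle $\nu$ we have
$$u(t+1)=\vartheta u(t)-\frac{\mathbf 1[t\in O_\nu]}{M\bar\Gamma}\sum_{i=0}^{M-1}\sum_{s\in I_\nu}\Psi_{\nu,i}(t,s)\,\Pi_\nu u(s)+O(T^{-90}\zeta).\tag{16}$$

For $s\in I_\nu$, (3) and (16) give $u(s)=\vartheta^{s-s_\nu}u(s_\nu)+O(T^{-89}\zeta)$. Substitute this into (16) and sum over the cycle. The coefficient of $-\vartheta^{4L}\Pi_\nu u(s_\nu)$ is exactly the left side of (11). Thus, for every completed cycle,
$$u(s_{\nu+1})=\vartheta^{4L}p_\nu p_\nu^\top u(s_\nu)+O(T^{-85}\zeta).$$
The terms in (11) are nonnegative, so its partial sums are at most two. Within a cycle we therefore have
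$$|u(t)|\le3\vartheta^{4L}|u(s_\nu)|+O(T^{-85}\zeta).$$
Since $p_{\nu+1}^\top p_\nu=0$, two consecutive cycles remove the main term. Together with $|u(s_0)|\le\delta$, this gives
$$|u(t)|=O(T\delta+T^{-84}\zeta)<\zeta.$$
The induction is complete, and (15) holds until time $T$. ∎

**Proof of Theorem 1.** Delete the diagonal of the constructed matrix. Each deleted entry has absolute value at most $n^{-0.9}$. A run on the new matrix, with perturbations at most $n^{-0.7}$, is therefore a run on the old matrix with perturbations at most $n^{-2/3}$. Lemma 5 applies with probability at least $1-\gamma$.

There are at most $n/T$ nodes outside $U$. Since $A$ is symmetric and $\|A\|_\infty\le1$, every configuration satisfies
$$\Big|f(\sigma)-\frac\varepsilon\eta|U|\,|m_U|^2\Big|\le\frac{2n}T+n^{0.1}.$$
Taking all spins equal gives $\mathrm{SDP}(A)\ge\varepsilon n/(2\eta)$. Along the iteration, Lemmas 5 and 6 give $|m_U|\le n^{-0.4}+T^{-100}$, so $f(\sigma(t))\le3n/T$ for all $t\le T$. Lemma 5 also bounds the displacement of every spin in $U$. Both assertions follow with $c=\min\{c_0/2,\ \varepsilon/(2\eta)\}$. ∎
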